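# Robust Forecast Aggregation with Three Latent States

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Peng and Tang (2026) study forecast aggregation when experts' signals are independent given a latent state that sets the probability of a binary outcome. Their state takes two unknown values, and the minimax regret for two experts is below 0.026. We ask how much of this guarantee survives a third state.

The answer is governed by the constant

$$R_n=\frac{(1+t)(3-t)}{(3+t)^2},\qquad t=\sqrt{1+2^{4-n}}.$$

For every number $n\ge2$ of conditionally i.i.d. experts, the minimax regret with a known prior mean is exactly $R_n$. It is attained by extremizing the average forecast by the factor $2n/(n+1)$. For two experts it equals $(5\sqrt5-11)/2\approx0.0902$, four times the known two-state lower bound. For $n\ge8$ arbitrary conditionally independent experts, the simple average attains $R_n$ without any prior knowledge. For every $n$, the same constant is the worst-case regret of the consensus that Bayesian experts reach by exchanging forecasts. With four states, conditional independence alone guarantees nothing beyond the trivial $1/4$. All proofs are analytic.

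## 1 Introduction

Tomorrow may stay dry because the air holds too little moisture, or because a warm layer aloft suppresses storms. Two weather services can each quote a 40% chance of rain while one has ruled out the first obstacle and the other has ruled out the second. Together they know that it will rain, yet nothing in their forecasts says so.

This cannot happen with two latent states, where a forecast determines the expert's whole posterior. Binary states underlie the robust aggregation model of Arieli, Babichenko and Smorodinsky (2018). Chen, Peng and Tang (2026) separate the latent state from the outcome and let its two values be unknown. Once the two are separated, a binary outcome no longer gives a reason for the state to be binary. We therefore ask how many latent states robust aggregation can tolerate, and at what price.

### 1.1 Our Contributions

Our main result solves the three-state problem for conditionally i.i.d. signals, a class that includes panels sampled from a population of unequal experts. An explicit linear rule that uses only the prior mean has regret at most $R_n$ (Theorem 3.2). No rule does better, even with the whole information structure in hand (Theorem 3.6). The first values are

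$$R_2=\tfrac{5\sqrt5-11}{2}\approx0.0902,\qquad R_3=\tfrac{2}{\sqrt3}-1\approx0.1547,\qquad R_4\approx0.1965,$$

and $R_n=\frac14-(1+o(1))2^{-n}$.

We then allow different signal distributions and withhold the prior mean. The simple average is exactly minimax for $n\ge8$ (Theorem 4.1). For two experts its worst-case regret is exactly $1/8$ (Proposition 4.2). Unlimited exchange of forecasts leaves worst-case regret exactly $R_n$ (Corollary 4.3). A fourth state restores the trivial bound (Proposition 4.4).

| States | Signals | Known to the aggregator | Minimax regret |
|---|---|---|---|
| 2 | independent, $n=2$ | nothing | $[0.0233,\,0.0256]$ (Chen et al.) |
| 2 | independent, $n=2$ | marginal forecast distributions | $[0.0225,\,0.0228]$ (Chen et al.) |
| 3 | i.i.d., every $n\ge2$ | prior mean, or more | $R_n$ |
| 3 | independent, $n\ge8$ | nothing, or more | $R_n$ |
| 3 | independent, $n=2$ | nothing, or more | $[R_2,\,1/8]$ |
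| $\ge4$ | independent, $n\ge2$ | nothing, or more | $1/4$ |

*Table 1: Summary of regret bounds. Independence is conditional on the state.*

For $n\le7$ we do not determine the exact one-shot regret when the experts are not identically distributed or the prior mean is unknown. We show only that it lies below $1/4$, and at most $1/8$ when $n=2$. We also leave open the case of i.i.d. signals with four or more states.

### 1.2 Related Work

Arieli et al. (2018) introduced the regret criterion. They proved the two-state lower bound $(5\sqrt5-11)/8$ and showed that regret tends to $1/4$ for many i.i.d. experts when the prior is unknown. Guo et al. (2025) approach the two-expert bound algorithmically. The closest work is Chen et al. (2026), whose model we extend. The two-expert upper bounds for conditionally independent signals in these papers rest on numerical optimization.

Neyman and Roughgarden (2022) analyze averaging and linear extremization under substitutes conditions. Song, Wang and Kong (2026) obtain exact minimax regrets under weak substitutes. Those conditions exclude our hard instance, in which individually useless signals are jointly informative.

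Geanakoplos and Polemarchakis (1982) show that exchanging forecasts ends in agreement. Kong and Schoenebeck (2023) show that the agreement aggregates all information when signals are independent given the outcome. Frongillo, Neyman and Waggoner (2023) prove a related result under a substitutes condition. Corollary 4.3 gives the exact loss when independence holds given a three-valued state.

Lemma 3.3 combines two classical tools: the projection of Hájek (1968) and the optimal step size of Richardson iteration.

## 2 Preliminary

**Information structure.** A state $z\in\{1,2,3\}$ is drawn from a prior $\lambda$. The outcome $\omega\in\{0,1\}$ is Bernoulli with mean $\theta_z\in[0,1]$, and $\mu=\mathbb E[\omega]$ is the prior mean. Expert $i\in[n]$, where $n\ge2$, observes a signal $s_i$ from a finite set and reports $x_i=\mathbb E[\omega\mid s_i]$.

The signals and the outcome are mutually independent given $z$. We write $\Pi_{\rm CI}$ for the class of these instances, with $\lambda$ and $\theta$ arbitrary. In the subclass $\Pi_{\rm IID}$, all experts have the same conditional signal distributions.

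**Aggregation and regret.** The benchmark is $f^{\rm B}=\mathbb E[\omega\mid s_1,\dots,s_n]$. The regret of a rule $f$ is

$$L(f)=\mathbb E(f-\omega)^2-\mathbb E(f^{\rm B}-\omega)^2=\mathbb E(f-f^{\rm B})^2,$$

and $\mathrm{Reg}_\Pi[f]$ is its supremum over a class $\Pi$. We allow real outputs, since truncating to $[0,1]$ can only help.

**Constants.** Put $\rho=2^{1-n}$, $t=\sqrt{1+8\rho}$, $R=R_n$, and

$$d=\frac{t-1}{t+3},\qquad m=\frac{1-d}2,\qquad C=d(1+d),\qquad D=1-3d.$$

Direct substitution gives

$$R=m^2-d^2=(1-m)^2-C=\tfrac14(1+d)D,\qquad C=\rho(1-d)^2,\qquad D=(2^{n-1}-1)C. \tag{1}$$

**A simplification for linear rules.** An *erasure instance* has $\theta=(0,0,1)$, and each expert is either told the state or receives an *ambiguous* signal $j\in\{1,2\}$. Expert $i$ receives signal $j$ with probability $V_{ij}$ in state $j$, with probability $U_{ij}$ in state 3, and never in the remaining state.

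In such an instance, the benchmark knows $\omega$ unless all experts receive the same ambiguous signal $j$. It then outputs some $w_j\in[0,1]$. Its conditional loss is therefore

$$w_j^2\prod_iV_{ij}\ \text{ in state }j,\qquad \sum_j(1-w_j)^2\prod_iU_{ij}\ \text{ in state }3. \tag{2}$$

**Lemma 2.1 (Reduction to erasure instances).** *Fix $c\in\mathbb R$ and let $f=\mu+c\sum_i(x_i-\mu)$. For every instance in $\Pi_{\rm CI}$ there is an erasure instance on which $f$ has at least as much regret. If the first instance is in $\Pi_{\rm IID}$, so is the second.*

The proof is in Appendix A.

## 3 An Optimal Aggregation Strategy for I.I.D. Signals

### 3.1 An Extremized Average

**Definition 3.1.** The *extremized average* is

$$f^{\rm ext}(x)=\mu+\frac{2}{n+1}\sum_{i=1}^n(x_i-\mu).$$

The rule needs only $\mu$, which any expert's marginal forecast distribution reveals. Its coefficient is a compromise. Uncorrelated updates $x_i-\mu$ should be added, while identical updates should be averaged. The coefficient $2/(n+1)$ has the same relative error in both cases.

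### 3.2 Establishing the Regret Bounds

**Upper bound analysis.**

**Theorem 3.2.** *For every $n\ge2$, $\mathrm{Reg}_{\Pi_{\rm IID}}[f^{\rm ext}]\le R_n$.*

The proof has three steps. Step 1 lets us replace the true reports by surrogate reports of our choice. Step 2 designs surrogates from the benchmark's outputs $w_j$. Step 3 bounds the resulting loss separately in each state, which removes the prior from the problem. Throughout, $\kappa=4n/(n+1)^2$.

**Lemma 3.3 (Surrogate reports).** *In every i.i.d. instance, for every real function $u$ of one signal, the average $\bar u=\frac1n\sum_iu(s_i)$ satisfies*

$$\mathbb E(f^{\rm ext}-\omega)^2\le(1-\kappa)\,\mathbb E(m-\omega)^2+\kappa\,\mathbb E(\bar u-\omega)^2 .$$

*Proof.* Let $W$ be the space of random variables $\sum_ih(s_i)$ with $\mathbb Eh(s_1)=0$, and let $\mathcal T=\sum_i\mathbb E[\,\cdot\mid s_i]$. The operator $\mathcal T$ is self-adjoint. On $W$ it replaces $h$ by $h+(n-1)Kh$, where $Kh=\mathbb E[\mathbb E[h\mid z]\mid s_1]$. Since $K$ is a positive semidefinite contraction, the eigenvalues of $\mathcal T$ on $W$ lie in $[1,n]$.

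Write $\omega-\mu=F+G$ with $F\in W$ and $G\perp W$. By symmetry among the experts, $G$ is orthogonal to every function of a single signal, so $\mathcal TG=0$. Hence $f^{\rm ext}-\mu=\frac2{n+1}\mathcal TF$, and

$$\mathbb E(f^{\rm ext}-\omega)^2\le\mathbb EG^2+\Big(\frac{n-1}{n+1}\Big)^2\mathbb EF^2=(1-\kappa)\operatorname{Var}\omega+\kappa\,\mathbb EG^2 .$$

Finally, $\operatorname{Var}\omega\le\mathbb E(m-\omega)^2$ and $\mathbb EG^2\le\mathbb E(\bar u-\omega)^2$. ∎

For Step 2, define

$$g_0=m^2-\frac{d^2}\kappa,\qquad g_1=(1-m)^2-\frac C\kappa,\qquad \varphi(y)=\kappa\big((1-y)^2-g_1\big),\qquad r(y)=\frac{\kappa(y-m)}d .$$

We also use the constant $\vartheta$ defined in Table 2.

| $n$ | $\kappa$ | $d$ | $m$ | $g_0$ | $g_1$ | $\vartheta$ |
|---|---|---|---|---|---|---|
| 2 | 8/9 | 0.23607 | 0.38197 | 0.08320 | 0.05370 | 1/9 |
| 3 | 3/4 | 0.15470 | 0.42265 | 0.14672 | 0.09516 | 1/6 |
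| 4 | 16/25 | 0.09384 | 0.45308 | 0.19152 | 0.13874 | 1/5 |
| $\ge5$ | $\ge2.7/n$ | $\le0.054$ | $\ge0.473$ | $\ge0.217$ | $\ge0.137$ | 1/4 |

*Table 2: Constants. The last row uses $\kappa/d\ge\kappa/\rho\ge1.77n$.*

For $n\ge3$ the table gives

$$0.81\,\vartheta\le g_0,\qquad \max\{\vartheta,\tfrac29\}(1-\sqrt{g_0})^2\le g_1,\qquad r(0.9)\ge2.3,\qquad De^{-r(0.9)}\le\kappa(g_1-0.01). \tag{3}$$

For $n\ge5$, the last two follow from $r(0.9)\ge0.7n$ and $e^{-0.7n}\le0.16/n$.

For $w\in[0,1]$, let $\hat y(w)=\sqrt{g_0+w^2/\kappa}$ and define the surrogate

$$y(w)=\begin{cases}\min\{\hat y(w),0.9\}&n\ge3,\\ \min\{\hat y(w),0.86\}&n=2,\ w\le0.86,\\ 0.92&n=2,\ w>0.86.\end{cases}$$

**Lemma 3.4 (Exponential bounds).** *Let $\sigma(w)=(1-w)^2-\varphi(y(w))-De^{-r(y(w))}$. Then:*

1. *$\varphi(y)\le Ce^{-r(y)}$ for all $y\le1$.*
2. *$\sigma(w)\ge0$ for all $w\in[0,1]$.*
3. *If $n=2$ and $y(w)<0.317$, then $\sigma(w)>0.019$.*

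*Proof.* Write $r=r(y)$ and $r_1=r(1)$. The table gives $r_1\ge2$. Since $C=2d(1-m)$,

$$\varphi(y)=C(1-r)+\frac{d^2r^2}\kappa=C\Big(1-r+\frac{r^2}{2r_1}\Big).$$

The quantity $e^{-r}-1+r$ is at least $r^2/2$ for $r\le0$, and at least $r^2/(2+r)$ for $r\ge0$. As $2+r\le2r_1$, part 1 follows.

For part 2, first suppose $y(w)=\hat y(w)$. Then $w^2=d^2+(1-d)dr+d^2r^2/\kappa$, and substitution gives

$$\sigma=A-2w,\qquad\text{where } A=2d(1+r)+D(1-e^{-r}).$$

Squaring $A$, we get

$$A^2-4w^2=D^2(1-e^{-r})^2+4dD\big(1-(1+r)e^{-r}\big)-4\kappa(1-\kappa)(y-m)^2. \tag{4}$$

The right side equals $r^2\Psi(r)$, where

$$\Psi(r)=D^2\Big(\int_0^1e^{-r\tau}d\tau\Big)^2+4dD\int_0^1\tau e^{-r\tau}d\tau-4d^2\Big(\frac1\kappa-1\Big).$$

The function $\Psi$ is decreasing, so it is positive throughout the range once (4) is positive at the largest $y$.

- For $n\ge3$ and $y=0.9$, we have $D\ge0.535$ and $r\ge2.3$. The first term of (4) exceeds $0.23$, the second is nonnegative, and the subtracted term is at most $(0.9-m)^2<0.23$.
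- For $n=2$ and $y=0.86$, we have $r\approx1.800$, and (4) exceeds $0.059+0.147-0.091>0$.

Thus $A^2>4w^2$ whenever $r\ne0$. Since $A$ is continuous and equals $2d>0$ at $r=0$, it stays positive. Hence $A\ge2w$.

It remains to check the constant values of $y(w)$. For $n\ge3$ and $y=0.9$, (3) gives $\varphi+De^{-r}\le0$. For $n=2$ and $y=0.86$, we have $\varphi+De^{-r}<0.018<(1-0.86)^2$. For $n=2$ and $y=0.92$, we have $\varphi+De^{-r}<-0.042+0.039<0$.

For part 3, note that $r<-0.24$, so $A\le2d+(2d+D)r<0.289$. Also $\Psi(r)\ge\Psi(0)>0.195$. Hence $\sigma\ge r^2\Psi(r)/(2A)>0.019$. ∎

The next lemma handles the signals that reveal the state. Let $\psi(V)=V/(n-(n-1)V)$.

**Lemma 3.5.** *Suppose $Z$ is drawn with probability $V$ from a law with mean $a$ and variance $v$, and otherwise equals a constant $b$. For a suitable $b$, the average $\bar Z$ of $n$ independent copies satisfies $\mathbb E\bar Z^2=\psi(V)a^2+Vv/n$. Moreover, for $V\in[0,1]$,*

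$$\psi(V)\le V^n+\vartheta(1-V^n). \tag{5}$$

*Proof.* With $h=a-b$,

$$\mathbb E\bar Z^2=(a-(1-V)h)^2+\frac{V(1-V)h^2+Vv}n .$$

Minimizing over $h$ gives the first claim.

Next, $1-\psi(V)=(1-V^n)\,n/(n+\Sigma)$, where $\Sigma=\sum_{k=1}^{n-1}(V^k-V^n)$. So (5) holds if $\Sigma\le n\vartheta/(1-\vartheta)$. For $n=2,3,4$, maximizing each term of $\Sigma$ gives the sufficient bounds $1/4$, $0.54$ and $0.83$. In general, $k\mapsto V^k$ is decreasing and convex, so

$$\Sigma\le\int_0^n(V^k-V^n)\,dk\le n\Big(\frac{1+2V^{n/2}+V^n}4-V^n\Big)\le\frac n3 .$$

This suffices for $n\ge5$. ∎

*Proof of Theorem 3.2.* By Lemma 2.1, we may take an i.i.d. erasure instance, with parameters $U_j$ and $V_j$. Let $u$ equal $y_j=y(w_j)$ on the ambiguous signal $j$. Its value on the signal that reveals state $z$ matters only in state $z$, so we may choose it state by state.

By (1), $\kappa g_0=R-(1-\kappa)m^2$ and $\kappa g_1=R-(1-\kappa)(1-m)^2$. By Lemma 3.3 and (2), it suffices to arrange

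$$\mathbb E[\bar u^2\mid z=j]\le g_0+V_j^nw_j^2/\kappa\quad(j=1,2),\qquad \mathbb E[\varphi(\bar u)\mid z=3]\le\sum_jU_j^n(1-w_j)^2. \tag{6}$$

*States 1 and 2.* Lemma 3.5 makes the left side equal to $\psi(V_j)y_j^2$. Unless $y_j=0.92$, we have $\vartheta y_j^2\le g_0$ and $y_j^2\le g_0+w_j^2/\kappa$, so (5) gives the claim.

If $y_j=0.92$, then $n=2$ and the right side is at least $0.0832(1+10V_j^2)$. The claim follows from $0.92^2<10.2\cdot0.0832$ and the identity

$$(2-V)(1+10V^2)-10.2V=0.08+10(V-0.4)^2(1.2-V).$$

*State 3 when no signal reveals it.* Let $U=U_1+U_2$. If $U=0$, take the revealing value to be $1$. Otherwise put $p_j=U_j/U$ and condition on the event $N$ that all signals are ambiguous.

Apply Lemma 3.4(1) on the profiles that are not unanimous. Since $r$ is affine, the exponential factorizes over the experts. With $b_j=p_je^{-r(y_j)/n}$,

$$\begin{aligned}\mathbb E[\varphi(\bar u)\mid N,z=3]&\le\sum_jp_j^n\varphi(y_j)+C\big((b_1+b_2)^n-b_1^n-b_2^n\big)\\&\le\sum_jp_j^n\varphi(y_j)+D(b_1^n+b_2^n)\\&=\sum_jp_j^n\big((1-w_j)^2-\sigma(w_j)\big).\end{aligned} \tag{7}$$

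The second line uses $(b_1+b_2)^n\le2^{n-1}(b_1^n+b_2^n)$ and (1).

*State 3 for $n\ge3$.* Let $a$ and $v$ be the mean and variance of $1-y_j$ under $p$. Apply Lemma 3.5 to $1-u$, and use $U-U^n\le\frac{n-1}n(1-U^n)$. This gives

$$\mathbb E[(1-\bar u)^2\mid z=3]\le U^n\Big(a^2+\frac vn\Big)+(1-U^n)\Big(\vartheta a^2+\frac{n-1}{n^2}v\Big).$$

We have $(n-1)/n^2\le2/9$ and $a^2+v\le(1-\sqrt{g_0})^2$, so (3) bounds the last bracket by $g_1$. Also $\kappa(a^2+v/n-g_1)$ is the left side of (7). As $\sigma\ge0$, (6) follows.

*State 3 for $n=2$.* Take the revealing value to be $1.22$, and put $\gamma=1-U$. By (7), it suffices to show

$$\gamma^2\varphi(1.22)+\sum_j\Big[2\gamma U_j\,\varphi\Big(\frac{y_j+1.22}2\Big)-U_j^2\sigma(w_j)\Big]\le0 .$$

Here $\varphi(1.22)<-0.0047$. If $y_j\ge0.317$, then $\varphi((y_j+1.22)/2)\le0$, and the $j$th bracket is nonpositive. Otherwise $y_j\ge\sqrt{g_0}$ gives $\varphi((y_j+1.22)/2)<0.006$. Lemma 3.4(3) then bounds the bracket by

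$$0.012\,\gamma U_j-0.019\,U_j^2\le0.0019\,\gamma^2 .$$

Since $2\cdot0.0019<0.0047$, the proof is complete. ∎

**Lower bound analysis.** A single instance suffices, so no side information about the structure can help the aggregator.

**Theorem 3.6.** *For every $n\ge2$, there is an instance in $\Pi_{\rm IID}$ on which every rule has regret at least $R_n$.*

| State | $\theta_z$ | Prior | Signal 1 | Signal 2 |
|---|---|---|---|---|
| 1 | 0 | $(1-m)/2$ | 1 | 0 |
| 2 | 0 | $(1-m)/2$ | 0 | 1 |
| 3 | 1 | $m$ | 1/2 | 1/2 |

*Table 3: The hard instance. The last two columns are conditional probabilities.*

*Proof.* In Table 3 every expert always reports $m$, so the best available output is $m$. The benchmark outputs $1$ if two signals differ. On a unanimous profile it outputs $\rho m/(\rho m+1-m)$, which equals $d$ by (1). The aggregator's excess loss is $m^2-d^2$ in states 1 and 2, and $(1-m)^2-\rho(1-d)^2$ in state 3. Both equal $R$. ∎

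The bound does not depend on the degeneracies of this instance. First, the state values can be made distinct. Take $\theta=(0,\varepsilon,1)$ and two equally likely posteriors, $(1-m,0,m)$ and $(0,\frac{1-m}{1-\varepsilon},\frac{m-\varepsilon}{1-\varepsilon})$. The reports still equal $m$, and the regret tends to $R_n$ as $\varepsilon\to0$.

Second, the reports can be made to reveal the signals, provided the aggregator knows only their marginal distributions and the state values. Fix distinct numbers $c_1,\dots,c_M$ within $1/M$ of $m$, and label each index 1 or 2 by a fair coin. Each signal is marginally uniform on $[M]$. Signal $k$ puts posterior mass $c_k$ on state 3 and the rest on the state named by its label, and the prior is the average posterior.

The marginal distribution of a report does not depend on the labels. As $M\to\infty$, the joint law of the state, the signals and their labels approaches that of Table 3 together with independent uniform indices. So every rule has average regret at least $R_n-o(1)$.

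## 4 Arbitrary Conditionally Independent Signals

### 4.1 The Simple Average

Let $f^{\rm avg}=\frac1n\sum_ix_i$. This rule uses no knowledge of the prior.

**Theorem 4.1.** *For $n\ge8$, $\inf_f\mathrm{Reg}_{\Pi_{\rm CI}}[f]=\mathrm{Reg}_{\Pi_{\rm CI}}[f^{\rm avg}]=R_n$. For $2\le n\le7$, $\mathrm{Reg}_{\Pi_{\rm CI}}[f^{\rm avg}]\le R_8<1/4$.*

Unequal experts can lower the benchmark's loss. We offset this by tilting each surrogate toward the expert's own evidence.

*Proof.* Theorem 3.6 gives the lower bound. For the upper bound, let $n\ge8$ and take an erasure instance, by Lemma 2.1. For any functions $u_i$,

$$\mathbb E(f^{\rm avg}-\omega)^2\le\frac1n\sum_i\mathbb E(x_i-\omega)^2\le\frac1n\sum_i\mathbb E(u_i(s_i)-\omega)^2 .$$

Set $u_i=\omega$ on revealing signals and $u_i=u_{ij}$ on signal $j$. Put $U_i=U_{i1}+U_{i2}$ and $p_{ij}=U_{ij}/U_i$, with $p_{ij}=1/2$ if $U_i=0$. By (2), it suffices to arrange

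$$\frac1n\sum_iV_{ij}u_{ij}^2\le R+w_j^2\prod_iV_{ij}\quad(j=1,2), \tag{8}$$

$$\frac1n\sum_iU_i\sum_jp_{ij}(1-u_{ij})^2\le R+\Big(\prod_iU_i\Big)\sum_j(1-w_j)^2\prod_ip_{ij}. \tag{9}$$

*Step 1: the average expert.* We have $\rho\le1/128$. Also $\sqrt R\ge(1-\rho)/2$, since by (1) this is equivalent to $(1+d)(1-d)^4\ge1-3d$. Define

$$y_j=\min\{\sqrt{R+w_j^2},\ \tfrac12+2\rho\},$$

and call $j$ *capped* if the second term is smaller. Then $y_j^2\le R+2.53\rho$. The quantity $(1-y_j)^2-R$ is always at most $\rho$, and it is at most $-\rho$ if $j$ is capped. With $p_j=\frac1n\sum_ip_{ij}$, we claim

$$X:=\sum_jp_j(1-y_j)^2-R\le\sum_jp_j^n(1-w_j)^2. \tag{10}$$

Put $T(w)=(1-w)^2/(1-d)^2$ and

$$F(w)=R+C+C\ln T(w)-\big(1-\sqrt{R+w^2}\big)^2 .$$

The uncapped range of $w$ is an interval that contains $d$ and lies in $[0,0.15]$. By (1), $F(d)=F'(d)=0$. On that range,

$$F''=\frac{2R}{(R+w^2)^{3/2}}-2-\frac{2C}{(1-w)^2}>0,$$

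because $R\ge0.246$, $\sqrt{R+w^2}\le0.516$ and $C\le1/128$. So $F\ge0$ there.

Now use $\ln T\le n(T^{1/n}-1)$ and $2npT^{1/n}\le(2p)^nT+n-1$. For uncapped $j$ these give

$$p_j\big((1-y_j)^2-R\big)\le p_j^n(1-w_j)^2+(n-1)C\big(\tfrac12-p_j\big).$$

If neither index is capped, summing gives (10). If exactly one is capped and the other has $p_j>1/2$, use this inequality for the uncapped index alone. In all other cases $X\le0$. This proves (10). Note also that $X\le\rho$.

*Step 2: the tilt.* Put $\delta_i=2(p_{i1}-p_1)$, $S=\sum_i\delta_i^2$, and

$$\tau_i=\frac{0.09\,\delta_i}{\max\{1,S\}},\qquad v=\frac1n\sum_i\tau_i^2,\qquad y_j'=\sqrt{y_j^2-v}.$$

Choose $u_{i1}=y_1'+\tau_i$ and $u_{i2}=y_2'-\tau_i$. Then $\frac1n\sum_iu_{ij}^2=y_j^2$. Since $v\le0.0081\min\{S,1\}/n$, we have $y_j'\in[0.495,\,33/64]$ and $u_{ij}\in[0.405,0.606]$.

Let $Y=\frac1n\sum_{i,j}p_{ij}(1-u_{ij})^2-R$. Expanding with $\sum_i\delta_i=0$, and using $2(y_j-y_j')\le v/y_j'$, gives

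$$\begin{aligned}Y&=X+2\sum_jp_j(y_j-y_j')-\frac{2-y_1'-y_2'}n\sum_i\delta_i\tau_i\\&\le X-\frac{0.0708}n\min\{S,1\}\ \le\ X-\Big(1+\frac1n\Big)\rho\min\{S,1\}.\end{aligned} \tag{11}$$

The last step uses $(n+1)\rho\le9/128<0.0708$.

If numbers $\xi_i\ge-1$ sum to zero, then $\prod_i(1+\xi_i)\ge1-\sum_i\xi_i^2$. This is trivial when $\sum_i\xi_i^2\ge1$. Otherwise $0<\prod_i(1-\xi_i)\le1$ by AM–GM, so $\prod_i(1+\xi_i)\ge\prod_i(1-\xi_i^2)\ge1-\sum_i\xi_i^2$. Consequently,

$$\prod_ip_{ij}\ge p_j^n-\tfrac S4p_j^{n-2}=(1-S)p_j^n-S\,p_j^{n-2}\big(\tfrac14-p_j^2\big).$$

The quantity $p_j^{n-2}(\frac14-p_j^2)$ is positive for at most one $j$, and it never exceeds $\rho/n$. For $S\le1$, (10) and (11) therefore give

$$\sum_j(1-w_j)^2\prod_ip_{ij}\ge(1-S)X-S\rho/n\ge Y .$$

For $S>1$, the left side is still at least $Y$, because (11) gives $Y\le0$.

*Step 3: revealing signals.* With the $u_{ij}$, $p_{ij}$ and $w_j$ fixed, (8) is affine in each $V_{ij}$ and (9) is affine in each $U_i$. It suffices to check the vertices of $[0,1]^n$. At the all-ones vertex, (8) reads $y_j^2\le R+w_j^2$, and (9) was proved in Step 2.

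At any other vertex, at least one term on the left vanishes. The left side of (8) is then at most $R+2.53\rho-0.164/n\le R$. The left side of (9) is at most $R+\rho-0.155/n\le R$.

Finally, let $n\le7$. To an erasure instance add $8-n$ experts with $V_{ij}=1$ and $U_{ij}=\lambda_j/(\lambda_1+\lambda_2)$; if the denominator is zero, the regret is zero. These experts always report $\mu$. They weakly raise the mean individual loss and weakly lower the benchmark's loss. The argument above bounds the difference of those two losses by $R_8$. ∎

### 4.2 Two Experts

With two experts and two states, the simple average has worst-case regret $1/16$ (Chen et al., 2026). A third state doubles it.

**Proposition 4.2.** *For $n=2$, $\mathrm{Reg}_{\Pi_{\rm CI}}[f^{\rm avg}]=1/8$.*

The proof is in Appendix B. In the worst case, each expert rules out one of two obstacles, as in the opening example.

### 4.3 Consensus Forecasts

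Suppose the experts publicly announce their updated forecasts until no announcement conveys new information. With finite signal sets, this process ends in a common forecast (Geanakoplos and Polemarchakis, 1982).

**Corollary 4.3.** *For every $n\ge2$, the worst-case regret of the final consensus over $\Pi_{\rm CI}$ is exactly $R_n$.*

*Proof.* In Table 3 no announcement is informative, so the consensus has regret $R_n$.

For the upper bound, condition on a final public history. It corresponds to a product set of signal profiles, so the conditional instance is again in $\Pi_{\rm CI}$. In that instance every expert always reports its prior mean $\mu$, and the regret is $\operatorname{Var}f^{\rm B}$.

We may assume that $\theta$ is not constant. Every posterior then lies on the segment $\{p\in\Delta(\{1,2,3\}):p\cdot\theta=\mu\}$. Refine each expert's signal, conditionally independently, by splitting each posterior into the endpoints of this segment. This can only increase $\operatorname{Var}f^{\rm B}$.

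The prior determines the probabilities of the two endpoints, so the refined instance is i.i.d. All reports still equal $\mu$, so $f^{\rm ext}=\mu$. Theorem 3.2 now gives $\operatorname{Var}f^{\rm B}\le R_n$. ∎

### 4.4 Four or More States

**Proposition 4.4.** *With four or more latent states and $n\ge2$ conditionally independent experts, the minimax regret is $1/4$. This holds even if the state values are distinct and the information structure is known.*

*Proof.* The constant $1/2$ guarantees $1/4$. For the lower bound we perturb the XOR example of Arieli et al. (2018). Let the state be a pair of bits, with

$$\theta_{00}=0,\qquad\theta_{11}=\varepsilon,\qquad\theta_{01}=1-\varepsilon,\qquad\theta_{10}=1,$$

and let $\lambda_z$ be proportional to $1/|\theta_z-\frac12|$. Experts 1 and 2 each see one bit, and the others see nothing. The signals are functions of the state, so they are conditionally independent. Every report equals $1/2$, while $f^{\rm B}=\theta_z$. The regret is at least $(\frac12-\varepsilon)^2$. Let $\varepsilon\to0$. ∎

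## A Missing Proof in Section 2

Write $H(a,b)=ab/(a+b)$, with $H(0,0)=0$.

*Proof of Lemma 2.1.* We make three changes to the instance, none of which lowers the regret.

*State values.* Fix the joint law of the state and the signals. The difference $f-f^{\rm B}$ is linear in $\theta$ and vanishes when $\theta$ is constant. So the regret is convex in $\theta$ and invariant under $\theta\mapsto1-\theta$. Its maximum over $[0,1]^3$ is attained at a vertex. After relabeling, we may take $\theta=(0,0,1)$.

*Labels.* Let $P_i^z$ be the law of $s_i$ in state $z$. Append a label $j\in\{1,2\}$ to each signal $s$. In state $j$ the label is $j$. In state 3 it is $j$ with probability proportional to $\lambda_jP_i^j(s)$, chosen arbitrarily if both weights vanish. Labels are drawn independently across experts.

The label leaves the posterior probability of state 3 unchanged. So the loss of $f$ is unchanged, and the benchmark's loss cannot increase. From now on, $P_i^z$ denotes the law of the labeled signal.

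*Compression.* For signals $s$ with label $j$, put $G_{ij}(s)=H(\lambda_3P_i^3(s),\lambda_jP_i^j(s))$. Then

$$a_{ij}:=\sum_sG_{ij}(s)=\mathbb E[x_i\mathbf 1\{z=j\}].$$

If $a_{ij}=0$, set $U_{ij}=V_{ij}=0$. Otherwise let $\gamma_{ij}=G_{ij}/a_{ij}$ and, summing over its support, define

$$\frac1{U_{ij}}=\sum_s\frac{\gamma_{ij}(s)^2}{P_i^3(s)},\qquad\frac1{V_{ij}}=\sum_s\frac{\gamma_{ij}(s)^2}{P_i^j(s)}.$$

By Cauchy–Schwarz, $V_{ij}\le1$, and $U_{ij}$ is at most the probability of label $j$ in state 3. So these numbers define an erasure instance with prior $\lambda$. Since $1/H(a,b)=1/a+1/b$, we also have $H(\lambda_3U_{ij},\lambda_jV_{ij})=a_{ij}$. Hence the new instance has the same values $a_{ij}$.

The loss of $f$ depends only on $\lambda$ and the $a_{ij}$. Indeed, together with $\mathbb Ex_i=\lambda_3$, they determine each $\mathbb E[x_i\mid z]$. These in turn determine $\mathbb Ex_i^2=\mathbb E[x_i\omega]$ and, by conditional independence, $\mathbb E[x_ix_k]$ for $i\ne k$.

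Profiles whose labels all equal $j$ contribute

$$\sum_{s_1,\dots,s_n}H\Big(\lambda_3\prod_iP_i^3(s_i),\ \lambda_j\prod_iP_i^j(s_i)\Big)$$

to the old benchmark's loss. Cauchy–Schwarz with the weights $\prod_i\gamma_{ij}(s_i)$ bounds this below by $H(\lambda_3\prod_iU_{ij},\lambda_j\prod_iV_{ij})$. That is the corresponding term of the new benchmark's loss; the bound is trivial if some $a_{ij}=0$. All three changes treat identical experts identically. ∎

## B Missing Proof in Section 4

*Proof of Proposition 4.2.* For the lower bound, take a uniform prior and $\theta=(0,0,1)$, and let expert $i$ learn whether $z=i$. The benchmark is always right. The average errs by $1/2$ in state 3 and by $1/4$ otherwise, so its regret is $1/8$.

For the upper bound, take an erasure instance with $\mu=\lambda_3>0$, and omit states of zero prior. Put

$$\alpha_j=\lambda_j/\mu,\qquad b_{ij}=H(U_{ij},\alpha_jV_{ij}),\qquad b_i=\sum_jb_{ij},\qquad B_j=H(U_{1j}U_{2j},\alpha_jV_{1j}V_{2j}).$$

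Conditional independence gives

$$\frac L\mu=\frac{b_1+b_2}4+\frac{b_1b_2}2+\sum_j\Big(\frac{b_{1j}b_{2j}}{2\alpha_j}-B_j\Big).$$

Use $b_{11}b_{22}+b_{12}b_{21}\le\frac12\sum_{i,j}b_{ij}^2$. Then $L/\mu\le\sum_jE_j$, where, with $h_j=\alpha_j/(1+\alpha_j)$,

$$E_j=\frac14\sum_i(b_{ij}+b_{ij}^2)+\frac{b_{1j}b_{2j}}{2h_j}-B_j .$$

Since $1/\mu=1+\alpha_1+\alpha_2$, it suffices to prove $E_j\le K:=\frac1{16}+\frac{\alpha_j}8$. Fix $j$, and drop it from $\alpha_j$, $h_j$, $B_j$ and $E_j$.

Write $b_{ij}=hq_i$ with $q_i\in[0,1]$. Put $P=q_1q_2$, $P'=(1-q_1)(1-q_2)$ and $\Lambda=\max\{\alpha,1/\alpha\}$. We first show that

$$B\ge\frac{hP}{1+\Lambda P'} .$$

This is trivial if $P=0$. Otherwise, let $\chi_i$ be expert $i$'s report on signal $j$. Then $b_{ij}=U_{ij}(1-\chi_i)=\alpha V_{ij}\chi_i$. So $\zeta_i=1-(1+\alpha)\chi_i$ lies in $[-\alpha(1-q_i),\,1-q_i]$, and

$$\frac{h^2P}B=(1-\chi_1)(1-\chi_2)+\alpha\chi_1\chi_2=h+\frac{\zeta_1\zeta_2}{1+\alpha}\le h(1+\Lambda P').$$

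Next use $q_1+q_2=1+P-P'$ and $\sum_iq_i(1-q_i)\ge2\sqrt{PP'}$ to obtain

$$E\le\frac{h+h^2}4(1-P-P')+\frac{h^2}2\big(P-\sqrt{PP'}\big)+\frac{h\Lambda PP'}{1+\Lambda P'} .$$

We have $K=\frac{1+h}{16(1-h)}\ge\frac{h+h^2}4$. Also $K':=K-h^2/2\ge1/16$, because $h^2\le\alpha/4$. Hence

$$K-E\ge KP'+K'P+\frac{h^2}2\sqrt{PP'}-\frac{h\Lambda PP'}{1+\Lambda P'} .$$

If $PP'=0$, we are done. Otherwise multiply by $(1+\Lambda P')/(PP')$. Since $\sqrt P+\sqrt{P'}\le1$, we have $1/P+1/P'\ge8$ and $\sqrt{PP'}\le1/4$. The resulting right side is therefore at least

$$(8+\Lambda)K'+\tfrac52h^2-h\Lambda .$$

If $\alpha\le1$, then $\Lambda=1/h-1$. Using $K'\ge\frac1{16}$ and $\frac52h^2\ge h-\frac1{10}$, this expression is at least $\frac1{16h}+2h-0.6625>0$.

If $\alpha\ge1$, then $\Lambda=\alpha$. Using $h^2\le\alpha/4$ and $\alpha-h\alpha=h$, it is at least $\frac12+h-\frac32h^2\ge0$. ∎
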